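# A short proof of the dualization theorem for the Euler and Hamiltonian inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a Lagrangian $L$ be convex and lower semi-continuous in the velocity. Suppose that either $L$ or a localized Hamiltonian is finite at the point considered, and is lower semi-continuous and epi-Lipschitz near it. We give an elementary proof that the partially convexified Euler and Hamiltonian inclusions then coincide at that point. This contains the three dualization theorems of Bessis, Ledyaev and Vinter, without their additional epi-continuity hypotheses. The proof rests on a single value function of the state, which changes sign when the Lagrangian and the Hamiltonian are exchanged.

**Keywords:** Lagrangian; Hamiltonian; Dualization; Local epi-Lipschitzness; Moreau decomposition

## 1. Introduction

For a variational problem with a nonsmooth, extended-valued Lagrangian $L$, the adjoint equation can be written in two ways. One is the Euler inclusion

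$$\dot p\in\operatorname{co}\{q:(q,p)\in\partial_LL(x,\dot x)\}.$$

The other is the Hamiltonian inclusion

$$\dot p\in\operatorname{co}\{q:(-q,\dot x)\in\partial_LH(x,p)\},$$

where

$$H(x,p):=\sup_{v\in\mathbb R^n}\{\langle p,v\rangle-L(x,v)\}.$$

Both descend from Clarke's nonsmooth necessary conditions [3]. The dualization problem is to compare their right-hand sides at a fixed point $(\bar x,\bar v,\bar p)$, that is, to decide whether

$$\operatorname{co}\{q:(q,\bar p)\in\partial_LL(\bar x,\bar v)\}=\operatorname{co}\{q:(-q,\bar v)\in\partial_LH(\bar x,\bar p)\}.\tag{1}$$

Let $L$ be lower semi-continuous, and convex in $v$. Rockafellar [8] proved (1) when $L$ is epi-continuous and locally epi-Lipschitz. Ioffe [5] obtained the inclusion $\subseteq$ without epi-continuity. Bessis, Ledyaev and Vinter [2] improved both results (see also [9]). They proved $\subseteq$ when $L$ is locally epi-continuous and $H$, or a localized version of $H$, is Lipschitz in $x$. They proved equality when $L$ is locally epi-Lipschitz and $H$ is locally epi-continuous.

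The proof in [2] applies a minimax theorem and the multidirectional mean value inequality [4] to a function of $(x,p)$, and then balances two scales of error. The reverse inclusion needs a second and longer argument, which uses a normal cone criterion and a truncation lemma for pseudo-Lipschitz multifunctions.

We eliminate $v$ and $p$ before doing any nonsmooth analysis. After quadratic terms are added to $L$ and $H$, their minima over $v$ and $p$ are opposite functions $e(x)$ and $-e(x)$. A proximal subgradient of $L$ gives one of $e$, and a proximal subgradient of $-e$ gives one of $H$. Since $e$ is Lipschitz, one can pass from $e$ to $-e$ at the cost of a convex hull. The properties of $e$ that we need are symmetric in $L$ and $H$, so one argument proves both inclusions. The only results quoted are basic facts of convex analysis.

Several ingredients come from earlier work. The relation between the two minima is Moreau's decomposition [6]. Regularization in the velocity already underlies [5,8], and to our recollection [8] uses Moreau's envelopes and identity. The quadratic perturbation chosen from the proximal inequality, the convergence of its minimizers, and the localization of $H$ all appear in [2]. Property (S1) below is a local relative of Attouch's theorem [1]. Lemma 4.1 is a form of Clarke's rule $\partial(-e)=-\partial e$ for generalized gradients [3], proved by a penalization familiar from nonsmooth mean value theorems [10]. Our contribution is the reduction of the whole theorem to the symmetric property of Definition 2.2, with a Lipschitz constant that does not depend on the perturbation. This reduction also removes the additional epi-continuity hypotheses.

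We use the following notation. If $f$ is finite at $y$, the proximal subdifferential $\partial_Pf(y)$ consists of the vectors $\xi$ for which there is $\sigma>0$ with

$$f(y')\ge f(y)+\langle\xi,y'-y\rangle-\sigma|y'-y|^2\quad\text{for all }y'\text{ near }y.$$

The limiting subdifferential $\partial_Lf(y)$ consists of the limits of vectors $\xi_i\in\partial_Pf(y_i)$ with $y_i\to y$ and $f(y_i)\to f(y)$. It is closed, by a diagonal argument. Both sets are empty if $f(y)$ is infinite.

Throughout, $U\subseteq\mathbb R^m$ is open, $L:U\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, and $\bar z=(\bar x,\bar v,\bar p)$ is a point of $U\times\mathbb R^n\times\mathbb R^n$. For $0<\varepsilon\le+\infty$, let $L_\varepsilon$ equal $L$ where $|v-\bar v|\le\varepsilon$ and $+\infty$ elsewhere. Its conjugate in $v$ is the localized Hamiltonian

$$H_\varepsilon(x,p):=\sup_{|v-\bar v|\le\varepsilon}\{\langle p,v\rangle-L(x,v)\}.$$

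In particular, $H_\infty=H$.

We recall some facts from convex analysis [7]. If $L(x,\cdot)$ is proper, convex and lower semi-continuous, then so is $H(x,\cdot)$. Each is the conjugate of the other and has an affine minorant. Their proximal subgradients are their subgradients in the convex sense. Moreover, $L(x,v)+H(x,p)\ge\langle p,v\rangle$, and

$$L(x,v)+H(x,p)=\langle p,v\rangle\iff p\in\partial_PL(x,\cdot)(v)\iff v\in\partial_PH(x,\cdot)(p).\tag{2}$$

We write $\Gamma$ for the set of triples $(x,v,p)$ satisfying (2).

Section 2 introduces the function $e$ and establishes its properties. The theorem is stated in Section 3 and proved in Section 4.

## 2. Epi-Lipschitz and stability properties

**Definition 2.1.** A function $f:U\times\mathbb R^n\to\mathbb R\cup\{\pm\infty\}$ satisfies *condition* (A) at $(\bar x,\bar v)$ if it is finite there and there are open neighborhoods $O,V,W$ of $\bar x,\bar v,f(\bar x,\bar v)$ and a constant $k>0$ with the following two properties. First, $f$ is lower semi-continuous on $O\times V$. Second, whenever $x,x'\in O$, $v\in V$ and $f(x,v)\in W$, there exists $v'$ such that

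$$|v'-v|\le k|x'-x|,\qquad f(x',v')\le f(x,v)+k|x'-x|.\tag{3}$$

The local epi-Lipschitz (or Aubin) property of [2,5,8] is the inclusion

$$\operatorname{epi}f(x,\cdot)\cap(V\times W)\subseteq\operatorname{epi}f(x',\cdot)+k|x'-x|\,\overline B_{n+1}\qquad(x,x'\in O),$$

where $\overline B_{n+1}$ is the closed unit ball. Applied to the point $(v,f(x,v))$, it gives (3).

For the rest of this section, $L(x,\cdot)$ is proper, convex and lower semi-continuous for every $x\in U$. Given $z_0=(x_0,v_0,p_0)\in\Gamma$ and $\lambda>0$, put

$$\begin{aligned}
\Phi(x,v)&:=L(x,v)-L(x_0,v_0)-\langle p_0,v-v_0\rangle+\tfrac{\lambda}{2}|v-v_0|^2,\\
\Psi(x,p)&:=H(x,p)-H(x_0,p_0)-\langle p-p_0,v_0\rangle+\tfrac1{2\lambda}|p-p_0|^2.
\end{aligned}$$

Since $z_0\in\Gamma$, we have

$$\Phi(x_0,v)\ge\tfrac\lambda2|v-v_0|^2,\qquad\Phi(x_0,v_0)=0.\tag{4}$$

**Lemma 2.1.** *For each $x\in U$, the functions $\Phi(x,\cdot)$ and $\Psi(x,\cdot)$ have unique minimizers $v_x$ and $p_x$. The triple $z_x:=(x,v_x,p_x)$ belongs to $\Gamma$, and*

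$$p_x-p_0=-\lambda(v_x-v_0),\qquad e(x):=\Phi(x,v_x)=-\Psi(x,p_x).\tag{5}$$

**Proof.** The function $\Phi(x,\cdot)$ is proper, lower semi-continuous, strictly convex and coercive, so it has a unique minimizer $v_x$. Define $p_x$ by the first equation in (5). Expanding the inequality $\Phi(x,v)\ge\Phi(x,v_x)$ gives

$$L(x,v)\ge L(x,v_x)+\langle p_x,v-v_x\rangle-\tfrac\lambda2|v-v_x|^2,$$

so $z_x\in\Gamma$ by (2). Adding the definitions of $\Phi$ and $\Psi$, we find

$$\Phi(x,v)+\Psi(x,p)=\big[L(x,v)+H(x,p)-\langle p,v\rangle\big]+\tfrac1{2\lambda}\big|p-p_0+\lambda(v-v_0)\big|^2.$$

Both terms on the right are nonnegative. For $v=v_x$, their sum vanishes exactly when $p=p_x$. □

**Definition 2.2.** We call $L$ *stable* at $\bar z$ if the following hold.

**(S1)** If $(x_i,v_i,p_i)\in\Gamma$ converges to $\bar z$, then $\bar z\in\Gamma$ and $L(x_i,v_i)\to L(\bar x,\bar v)$. By (2), it follows that $H(x_i,p_i)\to H(\bar x,\bar p)$ as well.

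**(S2)** There is a constant $K$ such that, for every $z_0\in\Gamma$ close enough to $\bar z$ and every $\lambda>0$, we have $z_x\to z_0$ as $x\to x_0$, and $e$ is $K$-Lipschitz on a neighborhood of $x_0$. This neighborhood may depend on $z_0$ and $\lambda$.

Exchanging $(L,v,\lambda)$ with $(H,p,1/\lambda)$ exchanges $\Phi$ with $\Psi$, and so replaces $e$ by $-e$. Hence

$$L\text{ is stable at }(\bar x,\bar v,\bar p)\iff H\text{ is stable at }(\bar x,\bar p,\bar v).\tag{6}$$

**Proposition 2.2.** *If $L$ satisfies* (A) *at $(\bar x,\bar v)$, then $L$ is stable at $\bar z$.*

**Proof.** (S1). Take any $v\in V$ with $L(\bar x,v)\in W$. By (3), there are $v_i'\to v$ with $\limsup L(x_i,v_i')\le L(\bar x,v)$. By (2), $L(x_i,v_i)\le L(x_i,v_i')-\langle p_i,v_i'-v_i\rangle$. Together with lower semi-continuity, this gives

$$L(\bar x,\bar v)\le\liminf L(x_i,v_i)\le\limsup L(x_i,v_i)\le L(\bar x,v)-\langle\bar p,v-\bar v\rangle.$$

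The choice $v=\bar v$ shows that $L(x_i,v_i)\to L(\bar x,\bar v)$.

If $L(\bar x,w)$ is finite, we may also choose $v=\bar v+t(w-\bar v)$ with $t>0$ small, because $L(\bar x,v)\to L(\bar x,\bar v)$ as $t\downarrow0$. Convexity then gives $L(\bar x,\bar v)\le L(\bar x,w)-\langle\bar p,w-\bar v\rangle$. Thus $\bar z\in\Gamma$.

(S2). By (S1), every $z_0\in\Gamma$ close enough to $\bar z$ satisfies

$$(x_0,v_0,L(x_0,v_0))\in O\times V\times W,\qquad|p_0|<|\bar p|+1.$$

Fix such a $z_0$ and any $\lambda>0$. By (3), there are points $w_x\to v_0$ with $\limsup\Phi(x,w_x)\le0$ as $x\to x_0$.

Let $r>0$ be small. By (4), lower semi-continuity and the compactness of the sphere $|v-v_0|=r$, all $x$ near $x_0$ satisfy

$$\Phi(x,v)>\lambda r^2/4>\Phi(x,w_x)\quad\text{whenever }|v-v_0|=r.$$

For $x$ near $x_0$, the point $w_x$ lies inside this sphere. By convexity, so does the minimizer $v_x$. Hence $v_x\to v_0$, and $z_x\to z_0$ by (5). The inequality $\Phi(x,v_x)\le\Phi(x,w_x)$ and lower semi-continuity now give $L(x,v_x)\to L(x_0,v_0)$.

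Consequently, for $x,x'$ near $x_0$, we may apply (3) with $v=v_x$, obtaining a point $v'$ near $v_0$. The terms added to $L$ in the definition of $\Phi$ form a smooth function of $v$ with gradient $-p_0$ at $v_0$. This function is $(|\bar p|+1)$-Lipschitz near $v_0$. Therefore

$$e(x')\le\Phi(x',v')\le e(x)+k(|\bar p|+2)\,|x'-x|.$$

Exchanging $x$ and $x'$ proves (S2) with $K=k(|\bar p|+2)$. □

## 3. Main theorem

**Theorem 3.1.** *Suppose that $L(x,\cdot)$ is convex and lower semi-continuous for each $x\in U$, and that at least one of the following holds:*

(i) *$L$ satisfies* (A) *at $(\bar x,\bar v)$;*

(ii) *for some $\varepsilon\in(0,+\infty]$, the function $H_\varepsilon$ satisfies* (A) *at $(\bar x,\bar p)$.*

*Then*

$$\operatorname{co}\{q:(q,\bar p)\in\partial_LL(\bar x,\bar v)\}=\operatorname{co}\{q:(-q,\bar v)\in\partial_LH(\bar x,\bar p)\}.$$

**Corollary 3.2.** *Let $L$ be lower semi-continuous, convex in $v$, finite at $(\bar x,\bar v)$ and locally epi-Lipschitz around this point. Then* (1) *holds for every $\bar p$.*

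This is a consequence of case (i). It gives Theorem 3.4 of [2] without the local epi-continuity of $H$, and it contains the results of Rockafellar and Ioffe quoted in Section 1. The variant in [2] where $H$ is the locally epi-Lipschitz function falls under case (ii) with $\varepsilon=+\infty$.

**Corollary 3.3.** *Let $L(x,\cdot)$ be convex and lower semi-continuous for each $x\in U$. Suppose that, for some $\varepsilon\in(0,+\infty]$, the function $H_\varepsilon$ is finite near $(\bar x,\bar p)$ and is Lipschitz in $x$ there, uniformly in $p$. Then* (1) *holds.*

Indeed, near $(\bar x,\bar p)$ the function $H_\varepsilon$ is finite and convex in $p$, hence continuous in $p$. The uniform Lipschitz condition makes it jointly continuous, and gives (3) with the second variable left unchanged. So case (ii) applies.

Taking $\varepsilon=+\infty$ and $\varepsilon<+\infty$ gives Theorems 3.1 and 3.2 of [2], respectively, with equality in place of inclusion. Of the local epi-continuity of $L$ assumed there, only lower semi-continuity in $v$ is retained.

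**Remark 3.1.** The hypothesis removed in Corollary 3.2 does not follow from the others. Let $L$ be $0$ on the closed set $(\mathbb R\times[-1,1])\cup(\{0\}\times[-2,2])$ and $+\infty$ elsewhere. The corollary applies at $\bar z=0$. But $H(0,p)=2|p|$, while $H(x,p)=|p|$ for $x\ne0$. So $H$ is not lower semi-continuous on any neighborhood of $(0,0)$, and hence is not locally epi-continuous there.

## 4. Proof of the main result

The passage from $e$ to $-e$ is provided by the following lemma.

**Lemma 4.1.** *Let $e$ be a function that is $K$-Lipschitz near $x_0\in\mathbb R^m$, and let $q_0\in\partial_Pe(x_0)$, $d\in\mathbb R^m$ and $\delta>0$. Then there exist $x$, as close to $x_0$ as we wish, and $q$ such that*

$$-q\in\partial_P(-e)(x),\qquad|q|\le2K,\qquad\langle q,d\rangle\ge\langle q_0,d\rangle-\delta.$$

**Proof.** We may assume $x_0=0$ and $e(0)=0$. Put $c:=\langle q_0,d\rangle-\delta$, and let $D$ be an arbitrarily small closed ball about $0$ on which $e$ is $K$-Lipschitz. Since $q_0\in\partial_Pe(0)$, we can fix $T>0$ with $Td\in\operatorname{int}D$ and $e(Td)-cT>0$. For $N>0$, let $(x,t)$ maximize

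$$e(x)-ct-N|x-td|^2\quad\text{over }D\times[0,T].$$

Comparison with $(td,t)$ gives $|x-td|\le K/N$. For $t=0$ the objective is at most $K^2/(4N)$, while at $(Td,T)$ it equals $e(Td)-cT$. Hence, for large $N$, we have $x\in\operatorname{int}D$ and $t>0$.

Put $q:=2N(x-td)$, so that $|q|\le2K$. Maximality in $x$ says that

$$-e(y)\ge-e(x)-\langle q,y-x\rangle-N|y-x|^2\quad\text{for }y\in D,$$

so $-q\in\partial_P(-e)(x)$. Since $t$ can be decreased, the derivative of the objective in $t$ is nonnegative. This derivative is $\langle q,d\rangle-c$. □

**Proof of Theorem 3.1.**

*Step 1: $L$ is stable at $\bar z$.* We may shrink $U$ around $\bar x$. In case (i), (3) shows that $L(x,\cdot)$ is proper for $x$ near $\bar x$, and Proposition 2.2 applies.

In case (ii), lower semi-continuity gives $H_\varepsilon(x,\bar p)>-\infty$ for $x$ near $\bar x$, so $L_\varepsilon(x,\cdot)$ and $L(x,\cdot)$ are proper. Proposition 2.2, applied to $H_\varepsilon$, and (6) show that $L_\varepsilon$ is stable at $\bar z$.

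Now $L$ and $L_\varepsilon$ agree on the open set $|v-\bar v|<\varepsilon$, so they have the same triples (2) there. This gives (S1) for $L$. For $z_0$ near $\bar z$ and $x$ near $x_0$, the point $v_x$ computed from $L_\varepsilon$ lies in this open set, by (S2). It is thus a local, hence global, minimizer of the convex function $\Phi(x,\cdot)$ computed from $L$. So $z_x$ and $e(x)$ are the same for $L$ and $L_\varepsilon$, which gives (S2) for $L$.

From now on we use only stability. By (6), it therefore suffices to prove the inclusion $\subseteq$ in (1); exchanging $L$ and $H$, and replacing $q$ by $-q$, gives the other one.

*Step 2: from $L$ to $e$.* Let $(\bar q,\bar p)\in\partial_LL(\bar x,\bar v)$, and fix $d\in\mathbb R^m$ and $\delta>0$. Choose $(q_0,p_0)\in\partial_PL(x_0,v_0)$ with $|q_0-\bar q|<\delta$ and with $z_0=(x_0,v_0,p_0)$ within $\delta$ of $\bar z$. By (2), $z_0\in\Gamma$, and we take $z_0$ close enough to $\bar z$ for (S2) to apply.

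Let $\sigma$ be the constant in the proximal inequality for $(q_0,p_0)$, and set $\lambda:=2\sigma$. That inequality then reads

$$\Phi(x,v)\ge\langle q_0,x-x_0\rangle-\sigma|x-x_0|^2\quad\text{for }(x,v)\text{ near }(x_0,v_0).$$

Since $v_x\to v_0$, we may put $v=v_x$. As $e(x_0)=0$ by (4), we obtain $q_0\in\partial_Pe(x_0)$.

*Step 3: from $-e$ to $H$.* By (S2) and Lemma 4.1, there are $x$ and $q$ such that

$$|z_x-z_0|<\delta,\qquad-q\in\partial_P(-e)(x),\qquad|q|\le2K,\qquad\langle q,d\rangle\ge\langle q_0,d\rangle-\delta.$$

By Lemma 2.1, $-e(y)=\min_p\Psi(y,p)$. So for some $\rho>0$, all $y$ near $x$ and all $p$,

$$\Psi(y,p)\ge-e(y)\ge\Psi(x,p_x)-\langle q,y-x\rangle-\rho|y-x|^2.$$

Insert the definition of $\Psi$, and use $v_0-(p_x-p_0)/\lambda=v_x$ from (5). The result is

$$H(y,p)\ge H(x,p_x)-\langle q,y-x\rangle+\langle v_x,p-p_x\rangle-\rho|y-x|^2-\tfrac1{2\lambda}|p-p_x|^2.$$

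Hence $(-q,v_x)\in\partial_PH(x,p_x)$.

*Step 4: passage to the limit.* Keep $d$ fixed and let $\delta\downarrow0$ along a sequence. The triples $z_x\in\Gamma$ obtained in Step 3 converge to $\bar z$, so $H(x,p_x)\to H(\bar x,\bar p)$ by (S1). A subsequence of the bounded vectors $q$ therefore converges to a point $q_d$ of the compact set

$$C:=\{q:|q|\le2K,\ (-q,\bar v)\in\partial_LH(\bar x,\bar p)\},$$

and $\langle q_d,d\rangle\ge\langle\bar q,d\rangle$. Since $d$ was arbitrary, no hyperplane strictly separates $\bar q$ from the nonempty compact convex set $\operatorname{co}C$. Thus $\bar q\in\operatorname{co}C$, which proves the inclusion $\subseteq$ and the theorem. □
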